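\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\op}{o_p(n^{-1/2})}

\title{A short proof of asymptotic linearity in the structural nested rate model for recurrent events in the presence of death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structural nested rate model of \citet{Mork} describes the short-term and delayed effects of a time-varying exposure on recurrent events that are stopped by death. Inference rests on the asymptotic linearity of two estimators, one with a parametric exposure model and one with cross-fitted nonparametric nuisance functions. We obtain both results, at all lags, from a single identity. After a change of nuisance function, the two estimators solve triangular linear systems with the same bilinear right-hand side. Only elementary limit theorems and inequalities are then needed. For the cross-fitted estimator, the identity gives a necessary and sufficient condition for the stated expansion. This condition follows from the original rate assumptions together with two requirements that the original proof uses implicitly. Counterexamples show that neither requirement can be dropped.
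\end{abstract}

\section{Introduction}

A person exposed to air pollution may be hospitalized repeatedly, the risk may respond to an exposure months later, and the same exposure may end follow-up by causing death. \citet{Mork} developed a structural nested model for this situation and applied it to fine particulate matter and cardiovascular admissions in Medicare. Their main theoretical result, given in their Theorems 4.3 and 4.4, is that a parametric and a robust estimator of the lagged effects are asymptotically linear, with recursively defined influence functions.

The estimators descend from methods for the partially linear model \citep{Robinson,RMN}. They handle death with weights from the survival model of \citet{Seaman}, a model that \citet{Li} extend to competing risks. The closest general theory is that of \citet{LS}, who analyze cross-fitted sequential g-estimation as one system with a triangular Jacobian. However, their estimator is defined in discrete time, also residualizes the later exposures, and has no estimated survival weights. The only proof we know for the present estimators is that of \citet{Mork}. It consists of four derivations, one for each estimator at lag zero and one for each at positive lags. These involve an expansion of a random denominator, two inductions on influence functions and two six-term decompositions.

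In this work, we replace the four derivations by one. We express the error in the outcome regression as an error $dh$ in the baseline rate. At the true parameter, either estimating function then has the form
\[
\ip{\text{weighted exposure residual}+\text{error}}{\text{event residual}-dh},
\]
where the bracket is bilinear and $dh=0$ for the parametric estimator. We expand this product once and invert one triangular matrix. The individual tools are not new. Stacking sequential estimators goes back to \citet{Newey}. The two parameterizations of the partially linear score, and the conditional variance argument for cross-fitting, appear in \citet{DML}.

We make three contributions. First, we give the common proof, which recovers exactly the influence functions of \citet{Mork} under moment conditions that we make explicit. Second, we derive from the structural model the weighted orthogonality relations that the original proof takes as given. Third, we determine exactly when the robust expansion holds. This matters because, with its rate conditions read literally, their Theorem 4.4 is false; Remark \ref{rem:compare} describes the repair.

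Sections 2 and 3 give the notation and the model. Section 4 defines the estimators and states the theorems, Section 5 contains the counterexamples, and Section 6 concludes. The proofs are in the Supplementary Materials.

\section{Notation and Assumptions}

We observe $n$ independent trajectories with law $P_0$ and empirical measure $P_n$. Each covers $M$ baseline periods and a study period $[0,\tau]$, and $K=\lfloor\tau\rfloor$. During $[k,k+1)$ the exposure is $A_k$ and the covariates are $L_k$, for $-M\le k\le K$. Overbars denote histories. The time of death is $D$. As in the theorems to be proved, censoring is administrative, so the at-risk process is $Y(t)=\mathbb I(D\wedge\tau\ge t)$. The process $N(t)$ counts recurrent events and stops at $D\wedge\tau$. Put
\[
\cF_l=\sigma(\overline A_l,\overline L_l),\qquad \cH_l=\sigma(\overline A_{l-1},\overline L_l).
\]
Since $L_l=\emptyset$ after death, both histories record whether $D\ge l$.

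Let $N^l$ and $Y^l$ be the counterfactual event and at-risk processes when all exposures after $A_l$ are set to zero. The process $N^l$ jumps only while $Y^l=1$. All processes are jointly measurable. Conditional expectations are computed from regular conditional distributions, and an equation between differentials is an equation between measures in $t$.

\begin{assumption}[Causal assumptions]\label{a:causal}
For $t\in[k,k+1)$:
\begin{itemize}
\item[(a)] Consistency: $N^k(t)=N(t)$ and $Y^k(t)=Y(t)$, and likewise at earlier times.
\item[(b)] No unmeasured confounding: for $k-M\le l\le k$, the rate $\E[dN^{l-1}(t)\mid\cF_l,Y^{l-1}(t)=1]$ depends on $\cF_l$ only through $\cH_l$.
\end{itemize}
\end{assumption}

Part (b) is the form in which \citet[equation (8)]{Mork} use their conditional independence assumption. Positivity will be needed only in the form of a nonzero denominator.

\section{Structural nested rate model}

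Let $t\in[k,k+1)$, $0\le m\le M$ and $l=k-m$. The effect $\tilde\beta_m$ at lag $m$ and the baseline rate $d\eta_{km}$ are defined by
\begin{equation}\label{eq:rate}
\begin{aligned}
\E[dN^{l-1}(t)\mid\cF_l,Y^{l-1}(t)=1]&=d\eta_{km}(t),\\
\E[dN^{l}(t)\mid\cF_l,Y^{l}(t)=1]&=d\eta_{km}(t)+A_l\tilde\beta_m\,dt.
\end{aligned}
\end{equation}
The weights come from the model of \citet{Seaman} for the effect of exposure on survival, which states that, for $m<M$,
\begin{equation}\label{eq:surv}
\E[Y^{l-1}(t)\mid\cF_l]=c_{km}(t)\,\E[Y^l(t)\mid\cF_l].
\end{equation}
The survival ratios and the weights are
\begin{equation}\label{eq:w}
c_{km}(t)=\exp\bigl[A_{k-m}\{\tilde\alpha_0+\dots+\tilde\alpha_{m-1}+\tilde\alpha_m(t-k)\}\bigr],
\qquad w_{km}=\prod_{j<m}c_{kj}.
\end{equation}
Assumption \ref{a:causal} and \eqref{eq:rate}--\eqref{eq:w} are in force throughout. The exposure and outcome regressions are
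\[
\mu_{km}(t)=\E[A_l\mid\cH_l,Y^l(t)=1],\qquad
d\rho_{km}(t)=d\eta_{km}(t)+\tilde\beta_m\mu_{km}(t)\,dt.
\]

When the lag $m$ is fixed, we take $k=\lfloor t\rfloor$ and drop the subscripts $km$. We write $\int$ for $\sum_{k=0}^K\int_{[k,k+1)}$ and set
\[
a_j(t)=A_{k-j},\quad \Delta=a_m-\mu,\quad
dN_0=dN-\sum_{j\le m}\tilde\beta_ja_j\,dt,\quad dM_0=dN_0-d\eta.
\]

\begin{lemma}[Orthogonality]\label{lem:orth}
Suppose that, on each $[k,k+1)$, the process $f$ is determined by $\cF_{k-m}$ and the signed measure $dG$ is determined by $\cH_{k-m}$. Then
\[
P_0\int Ywf\,dM_0=0\qquad\text{and}\qquad P_0\int Yw\Delta\,dG=0,
\]
whenever these integrals converge absolutely.
\end{lemma}

Define a lower triangular matrix $J$ by $J_{mj}=P_0\int Yw\Delta a_j\,dt$ for $j\le m$, with $w$ and $\Delta$ taken at lag $m$. The choices $f=\Delta$, $dG=d\eta$ and $dG=\mu\,dt$ give
\begin{equation}\label{eq:mean}
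P_0\int Yw\Delta\,dM_0=P_0\int Yw\Delta\,dN_0=0,\qquad J_{mm}=P_0\int Yw\Delta^2dt.
\end{equation}

\section{Estimation}

\subsection{Parametric exposure model estimators}

Given fitted functions $\hat w$ and $\hat\mu$, let $\hat\Delta=a_m-\hat\mu$. At lag zero, $\hat w=w=1$. The parametric estimator solves, successively for $m=0,\dots,M$,
\begin{equation}\label{eq:par}
P_n\int Y\hat w\hat\Delta\Bigl\{dN-\sum_{j\le m}\hat\beta_ja_j\,dt\Bigr\}=0.
\end{equation}

\subsection{Robust exposure model estimators}

Divide the sample, independently of the data, into a fixed number $V$ of folds with sizes $n_v\sim n/V$ and empirical measures $P^1_{n,v}$. On fold $v$, use estimates $\hat\mu$ and $d\hat\rho$ fitted to the other folds, $\mathcal S_v$. Like their targets, these estimates are functions of $t$ and the history $\cH_{k-m}$. The weights are fitted to the full sample; Remark \ref{rem:fold} covers fold-specific weights. Write
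\begin{equation}\label{eq:bracket}
\ip{f}{dB}=\frac1V\sum_{v=1}^VP^1_{n,v}\int Yf\,dB.
\end{equation}
The robust estimator solves, successively for $m=0,\dots,M$,
\begin{equation}\label{eq:rob}
\Bigl\langle\hat w\hat\Delta,\ dN-d\hat\rho-\sum_{j<m}\hat\beta_ja_j\,dt-\hat\beta_m\hat\Delta\,dt\Bigr\rangle=0.
\end{equation}

\subsection{Asymptotic results}

Let $dR=dN_0$ for the parametric estimator and $dR=dM_0$ for the robust estimator. The following assumptions apply at each lag. The vectors $\theta$ and $\alpha$ collect the parameters of all periods $k$, and a dot denotes the gradient in the parameter, evaluated at the truth unless indicated.

\begin{assumption}[Parametric models]\label{a:par}\leavevmode
\begin{itemize}
\item[(a)] We have $\mu=\mu_{\tilde\theta}$ and $\hat\mu=\mu_{\hat\theta}$. Near $\tilde\theta$, the gradient $\dot\mu_\theta$ is bounded and continuous in $\theta$. Also $\hat\theta-\tilde\theta=P_n\phi_\theta+\op$, where $\phi_\theta$ has mean zero and finite variance.
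\item[(b)] The same holds for $w=w_{\tilde\alpha}$ and $\hat w=w_{\hat\alpha}$, with influence function $\phi_\alpha$.
\end{itemize}
\end{assumption}

\begin{assumption}[Nonparametric models]\label{a:np}
Let $u=\hat\mu-\mu$. For each $v$, with expectations over $\mathcal S_v$ and an independent trajectory:
\begin{itemize}
\item[(a)] $\E\operatorname{Var}(Z\mid\mathcal S_v)\to0$ when $Z$ is any of the integrals
\[
\int Yw\Delta\,(d\hat\rho-d\rho),\qquad\int Yw\Delta u\,dt,\qquad\int Ywu\,dM_0,
\]
whose means given $\mathcal S_v$ are understood to converge absolutely;
\item[(b)] $\E\int Ywu^2dt=o(n^{-1/2})$;
\item[(c)] $\E\bigl|\int Ywu\,(d\hat\rho-d\rho)\bigr|=o(n^{-1/2})$;
\item[(d)] if $m\ge1$, then $\E\int Y|\hat\Delta|\,|d\hat\rho-d\rho|\to0$.
\end{itemize}
\end{assumption}

\citet{Mork} leave integrability unstated. To make it explicit, put
\[
b=1+|\mu|+\sum_{j\le m}|a_j|,\qquad dQ=dN+|d\eta|+b\,dt.
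\]

\begin{assumption}[Moments]\label{a:mom}\leavevmode
\begin{itemize}
\item[(a)] $J_{mm}\ne0$, $P_0\int Y(1+w)b\,dQ<\infty$, and $\int Yw\Delta\,dR$ has finite variance.
\item[(b)] The baseline rates have densities, $d\eta_{km}(t)=\lambda_m(t)\,dt$, with $P_0\int Yw(\lambda_0^2+\lambda_m^2)\,dt<\infty$. The exposures have finite fourth moments. If the weights are fitted in a family other than \eqref{eq:w}, the exposures are bounded.
\end{itemize}
\end{assumption}

All the integrability requirements hold if the exposures are bounded and $N(\tau)$ and the baseline rates are square integrable. A uniform lower bound on the exposure density, as in the positivity assumption of \citet{Mork}, already forces bounded exposures when their range is an interval.

\begin{theorem}[Parametric models for $\mu_{km}$]\label{thm:par}
Under Assumptions \ref{a:par} and \ref{a:mom}(a), the solution of \eqref{eq:par} satisfies $\hat\beta_m-\tilde\beta_m=(P_n-P_0)\phi_m+\op$ for $m=0,\dots,M$, where
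\[
\phi_m=\frac1{J_{mm}}\Bigl\{\int Yw\Delta\,dN_0+\phi_\alpha^\top\xi^{(2)}-\phi_\theta^\top\xi^{(1)}-\sum_{j<m}J_{mj}\phi_j\Bigr\},
\]
$\xi^{(1)}=P_0\int Yw\dot\mu\,dN_0$ and $\xi^{(2)}=P_0\int Y\dot w\Delta\,dN_0$.
\end{theorem}

\begin{theorem}[Nonparametric models for $\mu_{km}$ and $d\rho_{km}$]\label{thm:np}
Under Assumptions \ref{a:par}(b), \ref{a:np} and \ref{a:mom}, the solution of \eqref{eq:rob} satisfies $\hat\beta_m-\tilde\beta_m=(P_n-P_0)\phi^\star_m+\op$ for $m=0,\dots,M$, where
\[
\phi^\star_m=\frac1{J_{mm}}\Bigl\{\int Yw\Delta\,dM_0+\phi_\alpha^\top\xi^{(3)}-\sum_{j<m}J_{mj}\phi^\star_j\Bigr\}
\]
and $\xi^{(3)}=P_0\int Y\dot w\Delta\,dM_0$. If Assumptions \ref{a:np}(c) and (d) are omitted, this conclusion holds if and only if, for $m=0,\dots,M$,
\begin{equation}\label{eq:r}
r_m:=\ip{\hat w\hat\Delta-w\Delta}{d\hat\rho-d\rho}=\op.
\end{equation}
\end{theorem}

These are the influence functions of \citet{Mork}. In their notation, $J_{mm}=P_0g(\mu,w)$ and $J_{mj}=\sum_k\int_k^{k+1}\gamma_{kmj}(t)\,dt$, and each inner product $\phi^\top\xi$ is their sum over $k$. At $m=0$ the weight term and the sum over $j$ vanish.

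\begin{remark}\label{rem:compare}
Assumptions \ref{a:par}, \ref{a:np}(a) and \ref{a:np}(b) are those of \citet{Mork}. They print \ref{a:np}(c) without the absolute value, which their appeal to Markov's inequality requires. They do not list \ref{a:np}(d), which asks only for consistency of $d\hat\rho$, at no particular rate. It justifies the step in their proof where the factor multiplying $\hat w-w$ is taken to be $o_p(1)$.
\end{remark}

\section{Counterexamples to the printed rate conditions}

We show that each of the two changes in Remark \ref{rem:compare} is needed. Take $\tau=M=1$ and $V=2$, so that only the period $k=0$ contributes. There are no covariates and no deaths. Under every exposure regime, $N$ is the same unit-rate Poisson process, independent of the exposures. Let $(A_{-1},A_0)$ have density $(2+xy)/8$ on $[-1,1]^2$. Then
\[
\tilde\alpha=0,\quad\tilde\beta=0,\quad w=1,\quad d\rho=dt,\quad
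\mu_{00}=A_{-1}/6,\quad\mu_{01}=0,\quad\E(A_{-1}A_0)=1/18.
\]
The causal assumptions, positivity and Assumption \ref{a:mom} hold. Fit the weights \eqref{eq:w} with $\hat\alpha=P_nA_{-1}$, which satisfies Assumption \ref{a:par}(b). Any nuisance function not mentioned below is estimated by its true value.

\paragraph{The absolute value in (c).}
Let $\sigma_v$ be the sign of $A_{-1}$ for the first subject in $\mathcal S_v$. At lag zero use $\hat\mu=\mu+n^{-1/3}$ and $d\hat\rho=(1+\sigma_vn^{-1/12})\,dt$. Parts (a), (b) and (d) of Assumption \ref{a:np} hold. The signed version of (c) holds because $\E\sigma_v=0$. However,
\[
r_0=-n^{-5/12}(\sigma_1+\sigma_2)/2.
\]
The two signs are independent, so $\sqrt n\,|r_0|=n^{1/12}$ with probability $1/2$. By Theorem \ref{thm:np}, the expansion fails.

\paragraph{The consistency condition (d).}
Instead, use $d\hat\rho=2t\,dt$ at lag one. Every integral in (a), (b) and (c) vanishes, because $u=0$ and $\int_0^1(2t-1)\,dt=0$. However,
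\[
r_1=P_n\Bigl[A_{-1}\int_0^1(e^{\hat\alpha A_0t}-1)(2t-1)\,dt\Bigr]
=\frac{\hat\alpha}{6}P_n(A_{-1}A_0)+O_p(n^{-1})=\frac{\hat\alpha}{108}+\op.
\]
Since $\sqrt n\,\hat\alpha$ converges in law to $\mathcal N(0,1/3)$, the expansion fails again.

\section{Discussion}

The two estimators differ at first order in how they respond to error in the fitted regressions. This is the single term $T$ in identity \eqref{eq:key} below. For the parametric estimator, $T$ produces the correction $\phi_\theta^\top\xi^{(1)}$. For the robust estimator, it is centered on each fold and negligible. The same identity shows that the product condition \eqref{eq:r} involves the error in the whole weighted residual $w\Delta$, and not only the error in $\mu$.

Like the original theorems, ours concern a fixed number of lags, parametric weights and administrative censoring. The coefficient $\xi^{(3)}$ need not vanish, so nonparametric estimation of the weights would require a further argument.

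\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Orthogonality under the weighted risk set}

\begin{proof}[Proof of Lemma \ref{lem:orth}]
Work on $[k,k+1)$, put $l=k-m$, and write $dN_0^{(m)}$ to display the lag. We claim that
\begin{equation}\label{eq:id}
\E[Yw_{km}\mid\cF_l]=\E[Y^l\mid\cF_l],\qquad
\E[Yw_{km}\,dN_0^{(m)}\mid\cF_l]=\E[Y^l\mid\cF_l]\,d\eta_{km}.
\end{equation}
The first identity is due to \citet{Seaman}; we prove the two together.

For $m=0$ they follow from consistency and \eqref{eq:rate}. Given them at lag $m<M$, multiply both by the $\cF_l$-measurable factor $c_{km}$. By \eqref{eq:surv} and the first line of \eqref{eq:rate}, the right-hand sides become $\E[Y^{l-1}\mid\cF_l]$ and $\E[dN^{l-1}\mid\cF_l]$. Now condition on $\cF_{l-1}$. This gives the first identity at lag $m+1$ and, by the second line of \eqref{eq:rate},
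\[
\E[Yw_{k,m+1}\,dN_0^{(m)}\mid\cF_{l-1}]
=\E[Y^{l-1}\mid\cF_{l-1}]\,(d\eta_{k,m+1}+A_{l-1}\tilde\beta_{m+1}\,dt).
\]
Subtracting $A_{l-1}\tilde\beta_{m+1}\,dt$ times the first identity gives the second.

By \eqref{eq:id} and the definition of $\mu$,
\[
\E[Yw\,dM_0\mid\cF_l]=0,\qquad \E[Yw\Delta\mid\cH_l]=\E[Y^l\Delta\mid\cH_l]=0.
\]
Integrate these against $f$ and $dG$, respectively, take expectations, and sum over $k$.
\end{proof}

\section{Asymptotics: both exposure models}

We use the bracket \eqref{eq:bracket} for both estimators, taking $V=1$ in the parametric case. The law of large numbers applies fold by fold. Unequal fold sizes have no effect, because for a fixed $g$ with mean zero and finite variance,
\begin{equation}\label{eq:fold}
\frac1V\sum_vP^1_{n,v}g-P_ng=\sum_v\Bigl(\frac1V-\frac{n_v}n\Bigr)P^1_{n,v}g=\op.
\end{equation}

\subsection{Parametric nuisance functions}

\begin{lemma}\label{lem:taylor}
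Let $f_\gamma$ be $\mu_\theta$ or $w_\alpha$, satisfying its part of Assumption \ref{a:par}. Then $\sup|f_{\hat\gamma}-f_{\tilde\gamma}|=O_p(n^{-1/2})$, where the supremum is over subjects and times. If $dB$ is a fixed function of the trajectory with $P_0\int Y|dB|<\infty$, then
\[
\ip{f_{\hat\gamma}-f_{\tilde\gamma}}{dB}=(P_n\phi_\gamma)^\top P_0\int Y\dot f\,dB+\op.
\]
\end{lemma}

\begin{proof}
The first claim follows from the mean value theorem. For the second, let $\omega_\epsilon=\sup_{|\gamma-\tilde\gamma|\le\epsilon}|\dot f_\gamma-\dot f|$. When $|\hat\gamma-\tilde\gamma|\le\epsilon$, the bracket differs from $(\hat\gamma-\tilde\gamma)^\top\ip{\dot f}{dB}$ by at most $|\hat\gamma-\tilde\gamma|\,\ip{\omega_\epsilon}{|dB|}$. The mean of the last factor does not depend on $n$, and tends to zero with $\epsilon$ by dominated convergence. The difference is therefore $\op$. Finally, apply the law of large numbers to $\ip{\dot f}{dB}$.
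\end{proof}

\subsection{Proof of Theorems \ref{thm:par} and \ref{thm:np}}

\paragraph{Step 1: the identity.}
Fix $m$ and let
\[
e=\hat w-w,\qquad u=\hat\mu-\mu,\qquad \delta=\hat w\hat\Delta-w\Delta=e\Delta-wu-eu.
\]
For the parametric estimator set $dh=0$ and $r_m=0$. For the robust estimator set
\[
dh=d\hat\rho-d\rho-\tilde\beta_mu\,dt,
\]
which is the error of $d\hat\rho-\tilde\beta_m\hat\mu\,dt$ as an approximation to $d\eta$. In both \eqref{eq:par} and \eqref{eq:rob}, the event residual evaluated at $\tilde\beta$ is then $dR-dh$.

Let $\hat J_{mj}=\ip{\hat w\hat\Delta}{a_j\,dt}$ for $j\le m$, with $\hat\Delta$ in place of $a_m$ for the robust estimator. Both equations are linear in $\hat\beta$, so they can be written exactly as
\begin{equation}\label{eq:key}
\begin{aligned}
\sum_{j\le m}\hat J_{mj}(\hat\beta_j-\tilde\beta_j)
&=\ip{w\Delta+\delta}{dR-dh}\\
&=\ip{w\Delta}{dR}+\ip{e\Delta}{dR}-T-\ip{eu}{dR}-\ip{\delta}{dh},
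\end{aligned}
\end{equation}
where $T=\ip{wu}{dR}+\ip{w\Delta}{dh}$.

\paragraph{Step 2: the first three terms.}
By \eqref{eq:mean} and \eqref{eq:fold}, the first term is $P_n\int Yw\Delta\,dR+\op$. By Lemma \ref{lem:taylor}, the second is $(P_n\phi_\alpha)^\top P_0\int Y\dot w\Delta\,dR+\op$. In the parametric case, the same lemma gives $T=(P_n\phi_\theta)^\top\xi^{(1)}+\op$.

In the robust case, $T=V^{-1}\sum_vP^1_{n,v}Z_v$ with $Z_v=\int Yw(u\,dM_0+\Delta\,dh)$. Given $\mathcal S_v$, the summands in fold $v$ are independent, and they have mean zero by Lemma \ref{lem:orth}. Moreover, $Z_v$ is a fixed linear combination of the three integrals in Assumption \ref{a:np}(a). Hence
\[
\E(P^1_{n,v}Z_v)^2=n_v^{-1}\,\E\operatorname{Var}(Z_v\mid\mathcal S_v)=o(n^{-1}),
\]
and $T=\op$.

In either case, the first three terms sum to $P_n\psi_m+\op$, where $\psi_m$ is the expression in braces in the relevant theorem without its sum over $j$. It has mean zero and finite variance.

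\paragraph{Step 3: the products of errors.}
Write $\|f\|=\ip{|f|}{dQ}$. This bounds $|\ip{f}{a_j\,dt}|$, $|\ip{f}{\Delta\,dt}|$ and, up to a constant, $|\ip{f}{dR}|$. Assumption \ref{a:mom}(a) gives $\|(1+w)b\|=O_p(1)$. We claim that
\begin{equation}\label{eq:small}
\|wu\|=o_p(n^{-1/4}),\qquad \|eu\|+\ip{|\hat w|u^2}{dt}=\op.
\end{equation}
In the parametric case this is immediate, because $e$ and $u$ are uniformly $O_p(n^{-1/2})$.

In the robust case, condition on $\mathcal S_v$ and $\cF_k$ to replace $dN$ by its rate $(\lambda_0+\tilde\beta_0a_0)\,dt$. The Cauchy--Schwarz inequality and Assumptions \ref{a:np}(b) and \ref{a:mom} then give, for a constant $C$,
\[
\E\|wu\|\le C\max_v\Bigl(\E\int Ywu^2dt\Bigr)^{1/2}\Bigl(P_0\int Yw(\lambda_0^2+\lambda_m^2+b^2)\,dt\Bigr)^{1/2}=o(n^{-1/4}).
\]
Also $\kappa:=\sup|e|/w=o_p(n^{-1/4})$. For bounded exposures this holds because $w$ is bounded away from zero. In the family \eqref{eq:w} it holds because $|\log(\hat w/w)|\le C|\hat\alpha-\tilde\alpha|\max_{i,k}|A_{ik}|$, and the maximum over the $n$ subjects is $o_p(n^{1/4})$ under finite fourth moments. Since $|eu|\le\kappa w|u|$ and $|\hat w|\le(1+\kappa)w$, Markov's inequality and Assumption \ref{a:np}(b) prove \eqref{eq:small}.

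Since $\delta=e\Delta-wu-eu=e\Delta-\hat wu$, it follows that
\begin{equation}\label{eq:delta}
\|\delta\|=o_p(1),\qquad |\ip{\delta}{u\,dt}|\le\|eu\|+\ip{|\hat w|u^2}{dt}=\op.
\end{equation}
Thus $\ip{eu}{dR}=\op$ and $\ip{\delta}{dh}=r_m+\op$.

\paragraph{Step 4: inversion.}
Apart from the robust diagonal entry, $\hat J_{mj}$ is within $\|\delta\|$ of $\ip{w\Delta}{a_j\,dt}$. That entry is within $\|\delta\|+\|wu\|+|\ip{\delta}{u\,dt}|$ of $\ip{w\Delta}{\Delta\,dt}$. By \eqref{eq:mean}, \eqref{eq:small}, \eqref{eq:delta} and the law of large numbers, the lower triangular matrix $\hat J$ converges in probability to $J$. The limit is invertible, so $\hat\beta$ exists and is unique with probability tending to one. Stacking \eqref{eq:key} over $m$ gives
\[
\hat J(\hat\beta-\tilde\beta)=P_n\psi-r+\op.
\]
As $P_n\psi=O_p(n^{-1/2})$ and $P_0\psi=0$, we obtain
\[
\hat\beta-\tilde\beta=(P_n-P_0)J^{-1}\psi-\hat J^{-1}r+\op.
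\]
The recursion in each theorem is the system $J\phi=\psi$ read row by row. The stated expansions therefore hold if and only if $r=\op$. This proves Theorem \ref{thm:par}, where $r=0$, and the equivalence in Theorem \ref{thm:np}. Because the system is triangular, the expansion at lag $m$ uses the assumptions only at lags $0,\dots,m$.

It remains to check \eqref{eq:r} under Assumptions \ref{a:np}(c) and (d). Since $\delta=e\hat\Delta-wu$,
\[
|r_m|\le|\ip{wu}{d\hat\rho-d\rho}|+\sup|e|\;\ip{|\hat\Delta|}{|d\hat\rho-d\rho|}.
\]
By Markov's inequality, the first term is $\op$ under (c). The second is zero if $m=0$, and otherwise is $O_p(n^{-1/2})\,o_p(1)$ under (d). \qed

\begin{remark}\label{rem:fold}
If the weights on fold $v$ are fitted to $\mathcal S_v$, apply Lemma \ref{lem:taylor} and the bounds on $e$ fold by fold. Then $P_n\phi_\alpha$ is replaced by the average of the $V$ training-sample means of $\phi_\alpha$. This is a linear combination of the $P^1_{n,v}\phi_\alpha$ with coefficients tending to $1/V$. As in \eqref{eq:fold}, it equals $P_n\phi_\alpha+\op$, so Theorem \ref{thm:np} is unchanged.
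\end{remark}

\end{document}
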